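\documentclass[10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Lipschitz transport onto hypersurfaces]{Dimension-free Lipschitz transport from the sphere onto Euclidean hypersurfaces with a Ricci lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
E. Milman conjectured that a sphere with Ricci curvature at least $n-1$ is the image of the round sphere $\Sd^n$ under a $1$-Lipschitz map preserving normalized volumes. We prove this up to a universal constant for smooth closed hypersurfaces of $\R^{n+1}$. The map is a diffeomorphism, and the norm of its differential exceeds $1$ by $O(n^{-1/5})$ on average. In this class the Lipschitz constant cannot be $1$ for any $n\geq 3$, and a constant valid in all dimensions is at least $\sqrt2$. A universal Lipschitz bound also holds for maps from the half-sphere onto convex caps with the same Ricci bound.
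\end{abstract}

\maketitle

\section{Introduction}

This paper is about Lipschitz transport maps from the round sphere onto manifolds of positive Ricci curvature, with bounds that do not depend on the dimension. The model for such a statement is Caffarelli's contraction theorem \cite{Caf00}:

\begin{thm}\label{thm:caf}
Let $e^{-V}dx$ be a probability measure on $\R^k$, with $V$ smooth and $D^2V\geq I$. The quadratic optimal transport map from the standard Gaussian measure onto $e^{-V}dx$ is $1$-Lipschitz.
\end{thm}

One change of variables thus transfers many Gaussian inequalities at once. E. Milman \cite[Conjecture 4]{Mil18} proposed a similar explanation for the comparison theorems of Myers, Lichnerowicz and L\'evy--Gromov: if $M$ is diffeomorphic to $\Sd^n$ and $\Ric\geq n-1$, its normalized volume should be a $1$-Lipschitz image of the uniform probability measure $\sigma$ on $\Sd^n$. Beck and Jerison \cite{BJ21} asked a parallel question about the uniform probability measure $\sigma_+$ on the half-sphere $\Sd^n_+$ and log-concave measures on its convex subsets. Fathi, Fradelizi, Gozlan and Zugmeyer \cite{FFGZ24} answered that question negatively. They also showed that for bijective maps the statement remains false when $1$ is replaced by any other constant.

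The first positive results on Milman's conjecture were perturbative \cite{Ser25,GS25}. Aryan, Han and Zhu \cite{AHZ26} then used the inverse mean curvature flow to prove it for $n=2$, and for strictly convex hypersurfaces of $\Sd^{n+1}$, which have \emph{sectional} curvature at least $1$. They also settled the case of uniform measures on convex subsets of $\Sd^n_+$, left open in \cite{FFGZ24}. Under the Ricci hypothesis the conjecture is false for $n\geq3$, because the eigenvalue comparison it implies is false \cite{Ary26,LWX26}. Two questions remain:
\begin{itemize}
\item[(a)] Does the conjecture hold with a Lipschitz constant independent of $n$ and $M$?
\item[(b)] Does it hold with a constant close to $1$, on most of the sphere, when $n$ is large?
\end{itemize}
We answer both positively when $M$ is a hypersurface of Euclidean space.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $n\geq2$, let $\Sigma\subset\R^{n+1}$ be a smooth closed connected hypersurface with $\Ric\geq n-1$, and let $\mu$ be its normalized volume. There is a diffeomorphism $T:\Sd^n\to\Sigma$ such that $T_\#\sigma=\mu$ and
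\[
\textup{(a)}\quad \Lip(T)\leq C,\qquad\qquad
\textup{(b)}\quad \int_{\Sd^n}\big(\|DT\|-1\big)_+\,d\sigma\leq Cn^{-1/5}.
\]
\end{thm}

Here $\|DT\|$ is the operator norm, and Lipschitz constants refer to geodesic distances. No upper bound on the curvature and no lower bound on the volume are assumed, and the sectional curvature may be arbitrarily close to $0$. To our knowledge, this is the first dimension-free form of the conjecture for a non-perturbative class in which the only quantitative assumption is the Ricci bound. We do not treat abstract metrics on $\Sd^n$, and we do not claim that $T$ is an optimal transport map.

Part (a) transfers, for example, Gromov's waist inequality \cite{Gro03}. For $k\leq n$, every continuous map $\Sigma\to\R^k$ has a fiber whose $Cr$-neighborhood has, for all $r>0$, at least the measure of the $r$-neighborhood of $\Sd^{n-k}$ in $\Sd^n$. Part (b) implies the existence of a $1$-Lipschitz transport map in the setting of Theorem \ref{thm:caf} (Remark \ref{rem:caf}). It cannot be improved to a pointwise bound: we show in Proposition \ref{prop:lower} that (a) fails with constant $1$ in every dimension $n\geq3$, and that a universal constant is at least $\sqrt2$. Theorem \ref{thm:half} is the version of (a) for the half-sphere.

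The map $T$ is obtained by reversing a flow, an idea of Kim and Milman \cite{KM12}. That the inverse mean curvature flow of a convex hypersurface increases lengths and preserves normalized volume is the starting point of \cite{AHZ26}. In $\Sd^{n+1}$ the flow stops at an equator, so this monotonicity suffices. In $\R^{n+1}$ it never stops, and we must show that all lengths grow as fast as the limiting sphere, up to a factor independent of $n$. We prove that a quantity comparable to the inverse of the Ricci curvature is a subsolution of a heat equation with a source. We then control the source by an entropy argument, over a time interval that can be arbitrarily long.

An \emph{ovaloid} is a smooth closed connected hypersurface of $\R^{n+1}$ with principal curvatures $0<\kappa_1\leq\dots\leq\kappa_n$. By Hadamard's theorem it bounds a convex body. We write $\nu$ for its outer normal, $h$ for its shape operator and second fundamental form, $H=\sum\kappa_i$, and
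\[
\Lambda=\frac{n}{H\kappa_1}.
\]
The eigenvalues of the Ricci tensor are $\kappa_i(H-\kappa_i)$. The smallest is the first, so
\begin{equation}\label{eq:ric}
\frac{n-1}{\Lambda}\leq\min_{|\xi|=1}\Ric(\xi,\xi)\leq\frac n\Lambda .
\end{equation}
The hypersurface of Theorem \ref{thm:main} is an ovaloid, since no principal curvature can vanish and all have the same sign at a point farthest from the origin. It satisfies $\Lambda\leq n/(n-1)\leq 2$, and $\diam\Sigma\leq\pi$ by Myers' theorem. Throughout, $\diam$ is the Euclidean diameter, and $C$ denotes universal constants that may change from line to line.

\section{Lipschitz maps from the sphere onto ovaloids}\label{sec:lip}

Part (a) of Theorem \ref{thm:main} only requires an integral bound on the curvature.

\begin{thm}\label{thm:integral}
Let $n\geq2$ and let $\Sigma\subset\R^{n+1}$ be an ovaloid with normalized volume $\mu$. There is a diffeomorphism $T:\Sd^n\to\Sigma$ with $T_\#\sigma=\mu$, commuting with every linear isometry that preserves $\Sigma$, such that
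\[
\Lip(T)\leq C\max\Big\{\diam\Sigma,\ \|\Lambda\|_{L^n(\mu)}^{1/2}\Big\}.
\]
\end{thm}

By scaling, we assume in this section that
\begin{equation}\label{eq:norm}
\diam\Sigma\leq4,\qquad\|\Lambda\|_{L^n(\mu)}\leq2.
\end{equation}
The hypersurfaces of Theorem \ref{thm:main} satisfy \eqref{eq:norm} without rescaling. Until Section \ref{sec:entropy}, the origin is a point enclosed by $\Sigma$.

\subsection{The inverse mean curvature flow defines a transport map}

Let $F_t:\Sigma\to\R^{n+1}$ solve
\[
\partial_tF=\phi\,\nu,\qquad\phi=\frac1H,\qquad F_0(x)=x.
\]
We use the theorem of Gerhardt and Urbas \cite{Ger90,Urb90,Urb91}: there is a unique smooth solution for $t\in[0,\infty)$, each $\Sigma_t=F_t(\Sigma)$ is an ovaloid, and $e^{-t/n}\Sigma_t$ converges in $C^\infty$ to a round sphere. Let $K_t$ be the body bounded by $\Sigma_t$. We pull all geometric quantities back to $\Sigma$. Then
\[
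\partial_tg=2\phi h,\qquad\partial_t\,d\mathrm{vol}_g=d\mathrm{vol}_g .
\]
In particular the normalized volume of $g_t$ is $\mu$ for every $t$. Integrals over $\Sigma$ are taken with respect to $\mu$ unless otherwise indicated. Define $R=R(t)$ by $|\Sigma_t|=R^n|\Sd^n|$, so that $R(t)=R(0)e^{t/n}$ and $R(0)\leq4$. Set $s=\langle F,\nu\rangle$.

The next estimate is due to Chow and Gulliver \cite{CG96}. We recall its proof to make the constant explicit.

\begin{lem}\label{lem:CG}
For all $t\geq0$, we have $R-8\leq s\leq|F|\leq R+8$.
\end{lem}

\begin{proof}
The support function $p_t$ of $K_t$ solves on $\Sd^n$ the parabolic equation $\partial_tp=1/\operatorname{tr}\big((\nabla^2p+pI)^{-1}\big)$. For a unit vector $e$, so does
\[
\tilde p_t(z)=p_t(z-2\langle z,e\rangle e)+8\langle z,e\rangle .
\]
The two solutions agree on $e^\perp$. Since $p_0$ is $4$-Lipschitz for the Euclidean distance, $p_0\leq\tilde p_0$ on the half-sphere $\{\langle z,e\rangle\geq0\}$, and this persists by the comparison principle. As $e$ is arbitrary, $\max p_t-\min p_t\leq8$. The body $K_t$ lies between the centered balls of radii $\min p_t$ and $\max p_t$. By monotonicity of the area of convex bodies, $R$ lies between these radii.
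\end{proof}

\begin{prop}\label{prop:map}
The maps $F_t/R(t)$ converge in $C^\infty$ to a diffeomorphism $\Theta:\Sigma\to\Sd^n$. Its inverse $T$ sends $\sigma$ onto $\mu$, and at each point of $\Sigma$,
\begin{equation}\label{eq:DT}
\log\|DT\|\circ\Theta\leq\liminf_{t\to\infty}\Big(\log R(t)-\int_0^t\phi\kappa_1\Big).
\end{equation}
\end{prop}

\begin{proof}
The radial function $f_t$ of $K_t/R(t)$ is bounded in each $C^k(\Sd^n)$, and $|f_t-1|\leq8/R(t)$. By interpolation, $f_t\to1$ exponentially fast in each $C^k$. The diffeomorphisms $\Theta_t=F_t/|F_t|$ solve $\partial_t\Theta_t=Y_t\circ\Theta_t$, where $Y_t$ is the component of $\phi\nu/|F|$ tangent to $\Sd^n$. This vector field is a smooth expression in $f_t$ and its first two derivatives, and it vanishes when $f_t\equiv1$. Hence $\int_0^\infty\|Y_t\|_{C^k}\,dt<\infty$ for all $k$, and $\Theta_t$ and $\Theta_t^{-1}$ converge in $C^\infty$. So does $F_t/R(t)=(f_t\circ\Theta_t)\Theta_t$. The pull-back of the round metric by $\Theta$ is therefore $\lim R(t)^{-2}g_t$, whose normalized volume is $\mu$. Finally, \eqref{eq:DT} follows from $\partial_tg\geq2\phi\kappa_1g$.
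\end{proof}

The map $\Theta$ does not depend on the choice of origin. By uniqueness of the flow, $T$ has the symmetry property stated in Theorem \ref{thm:integral}.

\subsection{The inverse Ricci curvature is a subsolution of a heat equation}

Set
\[
\Box=\partial_t-\phi^2\Delta,\qquad\cL=\dv(\phi^2\nabla\,\cdot\,),\qquad\tau=\phi^2|h|^2\in[1/n,1].
\]
At each time $\cL$ is symmetric in $L^2(\mu)$. Let $F^\top$ be the tangential part of $F$. Then
\begin{equation}\label{eq:static}
\dv F^\top=n-Hs,\qquad\langle F,\nabla s\rangle=h(F^\top,F^\top)\geq0 .
\end{equation}
The following evolution equations are standard (see \cite{HI08}). In the last one, which follows from Simons' identity, $h$ is the shape operator.
\begin{gather}
\Box\phi=\tau\phi,\qquad\Box s=\tau s,\qquad\Box|F|^2=4s\phi-2n\phi^2,\label{eq:evol}\\
\Box h=\tau h-2\phi h^2-2\phi^3\,\nabla H\otimes\nabla H.\label{eq:evolh}
\end{gather}

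\begin{prop}\label{prop:sub}
Fix $a\geq0$.
\begin{itemize}
\item[(i)] Let $\lambda$ be a smooth solution of $(\partial_t-\cL)\lambda=2n\phi^2$ for $t\geq a$, with $\lambda\geq\Lambda$ at time $a$. Then $n^2\phi^2\leq\Lambda\leq\lambda$ for all $t\geq a$.
\item[(ii)] Let $r=r(t)>0$ satisfy $r'+r/n>2\max_\Sigma\phi$ for $t\geq a$, and $r>1/\kappa_1$ at time $a$. Then $r>1/\kappa_1$ for all $t\geq a$.
\end{itemize}
\end{prop}

\begin{proof}
Let $B=h^{-1}$. At a given point, choose an orthonormal basis of principal directions. The components $h_{ijk}=\nabla_kh_{ij}$ are symmetric in all indices. Set $\alpha_k=\nabla_kH/H$ and $\beta_k=h_{11k}/\kappa_1$. From \eqref{eq:evolh} and
\[
\Box B=-B(\Box h)B-2\phi^2\sum_kB(\nabla_kh)B(\nabla_kh)B
\]
we get
\begin{equation}\label{eq:B}
(\Box B)_{11}=2\phi-\frac\tau{\kappa_1}-\frac{2\phi^2}{\kappa_1}Q,\qquad
Q=\frac1{\kappa_1}\Big(\sum_{k,l}\frac{h_{1lk}^2}{\kappa_l}-\frac{(\nabla_1H)^2}H\Big).
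\end{equation}
In the sum, keep only the terms with $l=1$, $k\geq2$, and those with $k=l$. Since
\[
\sum_l\frac{h_{ll1}^2}{\kappa_l}-\frac{(\nabla_1H)^2}H=\sum_l\kappa_l\Big(\frac{h_{ll1}}{\kappa_l}-\alpha_1\Big)^2\geq\kappa_1(\beta_1-\alpha_1)^2,
\]
we find $Q\geq(\beta_1-\alpha_1)^2+\sum_{k\geq2}\beta_k^2\geq0$. At a first time and point where $1/\kappa_1=r$, we would have $r'\leq(\Box B)_{11}\leq2\phi-r/n$. This proves (ii).

For (i), let $\cL$ act on tensors as $\phi^2\Delta+2\phi\nabla_{\nabla\phi}$. We have $\nabla_k\phi=-\phi\alpha_k$ and $(\nabla_kB)_{11}=-\beta_k/\kappa_1$. The terms containing $\tau$ in \eqref{eq:evol} and \eqref{eq:B} cancel, and
\[
\big((\partial_t-\cL)(\phi B)\big)_{11}=2\phi^2-\frac{2\phi^3}{\kappa_1}\big(Q+|\alpha|^2+2\langle\alpha,\beta\rangle\big).
\]
The last bracket is at least $2\alpha_1^2+\beta_1^2+\sum_{k\geq2}(\alpha_k+\beta_k)^2\geq0$. For $\eps>0$, the tensor $P=n\phi B-(\lambda+\eps(1+t))I$ therefore satisfies $((\partial_t-\cL)P)_{11}\leq-\eps$. It is negative definite at time $a$, and its largest eigenvalue is $P_{11}$. At a first time and point where this eigenvalue vanished, we would have $((\partial_t-\cL)P)_{11}\geq0$. So $P$ stays negative definite, and $\eps\to0$ gives $\Lambda\leq\lambda$. Finally, $n^2\phi^2\leq\Lambda$ because $\kappa_1\leq H/n$.
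\end{proof}

\subsection{The speed is almost constant at late times}

\begin{lem}\label{lem:speed}
If $R(t)\geq16e$, then $|n\phi/R-1|\leq CR^{-1/2}$ at time $t$.
\end{lem}

\begin{proof}
We work on the time interval $[t-n,t]\subset(0,\infty)$, where $R\geq16$. Set $q=n\phi/s$ and $Z=|F|^2/R^2$. On this interval, Lemma \ref{lem:CG} gives $s\geq R/2$ and $|Z-1|\leq\delta$, with $\delta=C/R(t)$. Let $\Box_s=\Box-2\phi^2\langle\nabla\log s,\nabla\,\cdot\,\rangle$. By \eqref{eq:static} and \eqref{eq:evol}, we have $\Box_sq=0$ and
\[
\Box_sZ\leq\frac1{R^2}\Big(4s\phi-2n\phi^2-\frac2n|F|^2\Big)\leq-\frac{2(n\phi-s)^2}{nR^2}\leq-\frac{(q-1)^2}{2n}.
\]
Let $\theta$ be the affine function of time equal to $0$ at $t-n$ and to $1$ at $t$. For either sign, consider a maximum point on $\Sigma\times[t-n,t]$ of
\[
W=\pm\theta(q-1)+\delta^{-1/2}(Z-1).
\]
If it occurs at time $t-n$, then $W\leq\delta^{1/2}$ there. Otherwise, at that point,
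\[
0\leq n\Box_sW\leq|q-1|-\tfrac12\delta^{-1/2}(q-1)^2,
\]
so $|q-1|\leq2\delta^{1/2}$ and $W\leq3\delta^{1/2}$. In both cases $|q-1|\leq4\delta^{1/2}$ everywhere at time $t$. We conclude using $|s/R-1|\leq8/R$.
\end{proof}

Fix a universal $R_*\geq16e$ such that $|n\phi/R-1|\leq1/2$ whenever $R\geq R_*$. Define $t_1>2$ by $R(t_1)=R_*$, and set $t_2=t_1+n$.

We call \emph{backward density} a smooth positive solution of $\partial_t\rho=-\cL\rho$ with $\int\rho=1$. Its value at the final time can be any smooth positive probability density. The next lemma follows Nash's argument \cite{Nas58}. Its constant is dimension-free thanks to Brendle's sharp Michael--Simon inequality \cite{Bre21}, which implies that for any smooth $f>0$ on a closed hypersurface of $\R^{n+1}$,
\[
n|\mathbb B^n|^{1/n}\Big(\int f^{\frac n{n-1}}\,d\mathrm{vol}\Big)^{\frac{n-1}n}\leq\int\big(|\nabla f|+|H|f\big)\,d\mathrm{vol},
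\]
where $\mathbb B^n$ is the unit ball of $\R^n$.

\begin{lem}\label{lem:nash}
Every backward density on $[0,t_2]$ satisfies $\int\rho_t^2\leq12^n$ for $t\leq t_1$.
\end{lem}

\begin{proof}
Let $y=\int\rho^2$, so that $y'=2\int\phi^2|\nabla\rho|^2\geq0$. We have $|\Sd^n|\leq2(n+1)|\mathbb B^n|\leq3^n|\mathbb B^n|$, and $R/n\leq2\phi$ on $[t_1,t_2]$. On this interval, Brendle's inequality gives
\[
\|f\|_{L^{n/(n-1)}(\mu)}\leq\frac{3R}n\int\big(|\nabla f|+Hf\big)\leq6\int\big(\phi|\nabla f|+f\big).
\]
Take $f=\rho^2$. By Jensen's inequality for $\rho\mu$, the left side is at least $y^{1+1/n}$. Thus $y^{1/n}\leq6(2y'/y)^{1/2}+6$. For $z=y^{2/n}$, this implies
\[
1\leq72\Big(\frac{nz'}{z^2}+\frac1z\Big).
\]
Integrating over $[t_1,t_2]$ and using that $z$ is nondecreasing, we get $z(t_1)\leq144$.
\end{proof}

\subsection{Entropy controls the source term at early times}\label{sec:entropy}

When $\Sigma$ is thin, $t_1$ is arbitrarily large. We first show that the flow quickly reaches a time from which our estimate can start. Set
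\[
\omega=\frac{|K_t|}{|\Sigma_t|},\qquad b=\Big(\int H\Big)^{-1}.
\]
For any choice of origin, we have
\begin{gather}
\int Hs=n,\qquad\int s=(n+1)\omega,\qquad\int\phi=\omega'+\omega,\label{eq:means}\\
\omega\leq b\leq\int\phi,\qquad\frac{b'}{b^2}=\int\frac{|h|^2}H,\qquad\frac1n\leq\frac{b'}b\leq1.\label{eq:b}
\end{gather}
The identities \eqref{eq:means} come from the divergence theorem and the first variation of volume. The bound $\omega\leq b$ follows from Minkowski's inequality $|K_t|\int H\,d\mathrm{vol}\leq\frac n{n+1}|\Sigma_t|^2$ \cite[Chapter 7]{Sch14}, and $b\leq\int\phi$ is Jensen's inequality. The rest follows from $\partial_tH=-\Delta\phi-|h|^2\phi$.

\begin{lem}\label{lem:t0}
There are a time $t_0\in[1,2]$ and an interior point $o$ of $K_{t_0}$ such that, with $o$ as origin, $\int\phi/s\leq4$ at time $t_0$.
\end{lem}

\begin{proof}
Let $v(t)=|K_t|$ and $c=|\Sigma|\,b(0)$. By \eqref{eq:b}, $v'=|\Sigma_t|\int\phi\geq c$, so $v(1)\geq c$. Also $v(2)\leq|\Sigma_2|\,b(2)\leq e^4c$. Hence $v'\leq4v$ at some $t_0\in[1,2]$. Let $o$ and $\varrho$ be the center and radius of a largest ball in $K_{t_0}$. Then $s\geq\varrho$ at time $t_0$. Integrating the areas of the inner parallel bodies gives $v(t_0)\leq\varrho|\Sigma_{t_0}|$. Therefore $\int\phi/s\leq v'(t_0)/(\varrho|\Sigma_{t_0}|)\leq4$.
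\end{proof}

From now on the origin is $o$, so $s>0$ for $t\geq t_0$. By Lemma \ref{lem:CG}, the origin has moved by at most $R(2)+8\leq C$. Writing $\ell(t)=1+R(t)$, we still have
\begin{equation}\label{eq:shell}
R-C\leq s\leq|F|\leq R+C\leq C\ell .
\end{equation}
The following estimate is the main step. It was suggested by the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ88}.

\begin{prop}\label{prop:entropy}
Let $t\geq t_0$, let $\rho$ be a backward density on $[t_0,t]$, and let $E=\int\rho_t\log\rho_t$. Then
\begin{equation}\label{eq:source}
\int_{t_0}^t\!\int n\phi^2\rho\leq C\ell(t)^2\Big(1+\frac En\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:source2}
\int_{t_0}^t\!\int\phi(n\phi-s)\leq C\ell(t)^2\Big(\frac{\log n}n\Big)^{1/2}.
\end{equation}
\end{prop}

\begin{proof}
Let $u=Hs/n$. By \eqref{eq:evol}, $\partial_tu=\cL u$. Consequently
\[
\frac d{dt}\int\rho\log\rho=\int\rho\phi^2|\nabla\log\rho|^2,\qquad
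\frac d{dt}\int\rho\log u=\int\rho\phi^2|\nabla\log u|^2 .
\]
In particular $0\leq\int\rho\log\rho\leq E$ on $[t_0,t]$. Recall that $\int\rho\log f\leq\int\rho\log\rho+\log\int f$ for $f>0$. We apply this to $f=u$ at time $t$, where $\int u=1$, and to $f=1/u$ at time $t_0$, where $\int1/u\leq4n$. This gives
\begin{equation}\label{eq:fisher}
\int_{t_0}^t\!\int\rho\phi^2|\nabla\log\rho|^2\leq E,\qquad
\int_{t_0}^t\!\int\rho\phi^2|\nabla\log u|^2\leq2E+\log(4n).
\end{equation}
Next, expand $\int\dv(\rho\phi^2F^\top)=0$ and use both parts of \eqref{eq:static}:
\begin{equation}\label{eq:ibp}
\begin{split}
\int\rho\phi(n\phi-s)&=\int\rho\phi^2\langle F,2\nabla\log H-\nabla\log\rho\rangle\\
&\leq\int\rho\phi^2\langle F,2\nabla\log u-\nabla\log\rho\rangle .
\end{split}
\end{equation}
On the other hand,
\[
\frac12\frac d{dt}\int\rho|F|^2=\int\rho s\phi+\int\rho\phi^2\langle F,\nabla\log\rho\rangle .
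\]
Eliminating $\int\rho s\phi$, we obtain
\[
\int n\phi^2\rho\leq\frac12\frac d{dt}\int\rho|F|^2+2\int\rho\phi^2\langle F,\nabla\log u-\nabla\log\rho\rangle .
\]
We use $2\langle F,\xi\rangle\leq\frac n2+\frac2n|F|^2|\xi|^2$ and absorb the first term in the left side. Integrating in time, \eqref{eq:shell} and \eqref{eq:fisher} give \eqref{eq:source}.

For \eqref{eq:source2}, take $\rho\equiv1$, so that $E=0$. By \eqref{eq:ibp}, \eqref{eq:fisher} and the Cauchy--Schwarz inequality, the left side is at most $C\ell(t)\big(\int_{t_0}^t\!\int\phi^2\big)^{1/2}(\log 4n)^{1/2}$. We conclude with \eqref{eq:source}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:integral}]
Choose a smooth function $\lambda_0\geq\Lambda(\cdot,0)$ with $\|\lambda_0\|_{L^n(\mu)}\leq3$, and let $\lambda$ be the solution of $(\partial_t-\cL)\lambda=2n\phi^2$ starting from $\lambda_0$. Let $\rho$ be a backward density on $[0,t_2]$ and $A(t)=\int\lambda\rho$. By Proposition \ref{prop:sub}(i),
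\[
A'=2\int n\phi^2\rho\leq\frac2nA .
\]
By Lemma \ref{lem:nash} and Jensen's inequality, $\|\rho_0\|_{L^{n/(n-1)}(\mu)}\leq12$ and $\int\rho_{t_1}\log\rho_{t_1}\leq n\log12$. The first bound gives $A(0)\leq36$, hence $A(t_0)\leq C$. The second, with \eqref{eq:source} and $\ell(t_1)=1+R_*$, gives $A(t_1)\leq C$. Then $A(t_2)\leq e^2A(t_1)\leq C$. Since $\rho_{t_2}$ is arbitrary,
\[
\Lambda\leq\lambda\leq C\qquad\text{everywhere at time }t_2 .
\]
In particular $1/\kappa_1=\Lambda/(n\phi)\leq C$ at time $t_2$.

For $r=R+MR^{1/2}$ we have $nr'+r=2R+\frac32MR^{1/2}$. By Lemma \ref{lem:speed}, this function satisfies the assumptions of Proposition \ref{prop:sub}(ii) with $a=t_2$ if $M$ is a large universal constant. Hence $n\phi\kappa_1\geq n\phi/r\geq1-CR^{-1/2}$ for $t\geq t_2$. As $(\log R)'=1/n$, \eqref{eq:DT} yields
\begin{equation}\label{eq:DT2}
\log\|DT\|\circ\Theta\leq\log R(t)-\int_0^t\phi\kappa_1+CR(t)^{-1/2}\qquad\text{for all }t\geq t_2 .
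\end{equation}
Taking $t=t_2$, where $R=eR_*$, proves Theorem \ref{thm:integral} and part (a) of Theorem \ref{thm:main}.
\end{proof}

\section{The map is almost $1$-Lipschitz on average in high dimension}

We now prove part (b) of Theorem \ref{thm:main}, for the same map $T$. In high dimension $n\phi$ is close to $s$ on average. The source term $2n\phi^2$ is then close to $\partial_t|F|^2=2s\phi$, and the integral in \eqref{eq:DT2} can almost be computed.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By part (a), we may assume that $n$ exceeds a universal constant. Proposition \ref{prop:sub}(i), started from the constant $n/(n-1)$, gives a function $\lambda\geq\Lambda$ with $(\partial_t-\cL)\lambda\leq2\lambda/n$. So at time $t_0$,
\[
\Lambda\leq\lambda_*:=\frac n{n-1}e^{4/n}\leq1+\frac Cn .
\]
Let now $\lambda$ denote the solution of $(\partial_t-\cL)\lambda=2n\phi^2$ equal to $\lambda_*$ at time $t_0$, and set
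\[
\Phi=\lambda_*+|F_t|^2-|F_{t_0}|^2 .
\]
For $t\geq t_0$ we have $\partial_t\Phi=2s\phi>0$, so $\Phi\geq1$. With \eqref{eq:shell}, this gives $\Phi\geq\ell^2/C$.

Let $t_+\geq t_2$ be the time when $R=n$. We have $\phi\kappa_1=n\phi^2/\Lambda\geq n\phi^2/\lambda$, and $\log R\leq\frac12\log\Phi+C/n$ at time $t_+$. Thus \eqref{eq:DT2} gives
\begin{equation}\label{eq:DT3}
\log\|DT\|\circ\Theta\leq\frac C{\sqrt n}+\int_{t_0}^{t_+}\Big(\frac{s\phi}\Phi-\frac{n\phi^2}\lambda\Big).
\end{equation}

\emph{Step 1: the relevant times.} Let $t_-$ be the first time $t\geq t_0$ with $b(t)\geq n^{-2}$. Since $\int Hs=n$, \eqref{eq:shell} gives $|nb-R|\leq C$. So $b(t_+)\in[\frac12,2]$ and $t_-\leq t_+$. By \eqref{eq:b},
\begin{equation}\label{eq:window}
\frac{t_+-t_-}n\leq\int_{t_-}^{t_+}\frac{b'}b\leq C\log n .
\end{equation}
If $t_->t_0$, then $b(t_-)=n^{-2}$. Using \eqref{eq:means} and $\omega\leq b\leq nb'$, we get in all cases
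\begin{equation}\label{eq:early}
\int_{t_0}^{t_-}\!\!\int\phi\leq\frac{n+1}{n^2}.
\end{equation}
Set $\eta=n^{-1/4}\log n$. In the next two steps, $t\in[t_-,t_+]$ is fixed and $\ell=\ell(t)$.

\emph{Step 2: $n\phi$ is close to $s$.} By \eqref{eq:static} and \eqref{eq:means},
\begin{align*}
J:=\int\frac{(n\phi-s)^2}{n\phi}&=\int(n\phi-s)+\frac1n\int s(Hs-n)\\
&=n\omega'-\omega+\frac1n\int h(F^\top,F^\top).
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:b}, $b\int|h|\leq(b'/b)^{1/2}\leq\sqrt n\,b'/b$. On $[t_-,t]$ we therefore have $Jb\leq n(\omega b)'+C\ell^2n^{-1/2}b'/b$. Since $n\omega b\leq nb^2\leq C\ell^2/n$, \eqref{eq:window} gives
\[
\int_{t_-}^tJb\leq C\ell^2n^{-1/2}\log n .
\]
On the set $\{n\phi\leq s\}$ we have $n\phi^3\leq s^3/n^2\leq C\ell^2s/n^2$, and $\int s\leq(n+1)b$. Hence
\[
\int\phi(s-n\phi)_+\leq J^{1/2}\Big(\int_{\{n\phi\leq s\}}n\phi^3\Big)^{1/2}\leq C\ell\Big(\frac{Jb}n\Big)^{1/2}.
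\]
By the Cauchy--Schwarz inequality in time and \eqref{eq:window}, the integral of the right side over $[t_-,t]$ is at most $C\ell^2\eta$. On $[t_0,t_-]$ we use \eqref{eq:early}. Writing $|n\phi-s|=(n\phi-s)+2(s-n\phi)_+$ and adding \eqref{eq:source2}, we conclude that
\begin{equation}\label{eq:step2}
\int_{t_0}^t\!\int\phi|n\phi-s|\leq C\ell^2\eta .
\end{equation}

\emph{Step 3: $\lambda$ is close to $\Phi$.} Let $w=\lambda-|F|^2-c$, where the constant $c$ is chosen so that $\int w_{t_0}=0$. Then $\lambda-\Phi=w-w_{t_0}$. By \eqref{eq:ric}, $\Ric\geq(n-1)/\lambda_*$ at time $t_0$. The Poincar\'e inequality of Lichnerowicz gives $\int|w_{t_0}|\leq C/\sqrt n$.

Let $\chi(w)=(w^2+\eps^2)^{1/2}$, so that $|\chi'|\leq1$ and $0\leq\chi''\leq1/\eps$. Since $\partial_tw=\cL\lambda+2\phi(n\phi-s)$,
\begin{align*}
\frac d{dt}\int\chi(w)&\leq-\int\chi''(w)\phi^2\langle\nabla w,\nabla w+2F^\top\rangle+2\int\phi|n\phi-s|\\
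&\leq\frac1\eps\int\phi^2|F|^2+2\int\phi|n\phi-s| .
\end{align*}
Take $\eps=\ell^2/\sqrt n$ and integrate over $[t_0,t]$, using \eqref{eq:source} with $\rho\equiv1$ and \eqref{eq:step2}. We obtain, at time $t$,
\begin{equation}\label{eq:step3}
\int|\lambda-\Phi|\leq C\ell^2\eta .
\end{equation}

\emph{Step 4: conclusion.} We integrate the positive part of the integrand in \eqref{eq:DT3} over space and time. On $[t_0,t_-]$ it is at most $C\phi$, and contributes at most $C/n$ by \eqref{eq:early}. On $[t_-,t_+]$, since $n\phi^2/\lambda\leq1/n$,
\[
\frac{s\phi}\Phi-\frac{n\phi^2}\lambda=\frac{\phi(s-n\phi)}\Phi+\frac{n\phi^2}\lambda\,\frac{\lambda-\Phi}\Phi
\leq\frac C{\ell(t)^2}\Big(\phi|n\phi-s|+\frac{|\lambda-\Phi|}n\Big).
\]
By \eqref{eq:window}, $[t_-,t_+]$ splits into at most $C\log n$ intervals of length at most $n$. On each of them $\ell$ varies by a factor at most $e$, so each contributes at most $C\eta$ by \eqref{eq:step2} and \eqref{eq:step3}. Therefore
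\[
\int_{\Sd^n}(\log\|DT\|)_+\,d\sigma\leq Cn^{-1/4}(\log n)^2\leq Cn^{-1/5}.
\]
By part (a), $(\|DT\|-1)_+\leq C(\log\|DT\|)_+$, which finishes the proof.
\end{proof}

\section{The Lipschitz constant cannot be $1$}

The counterexamples of \cite{Ary26,LWX26} are spectral. The ones below only use distances between finitely many points, so they rule out all surjections. A continuous map sending $\sigma$ onto $\mu$ is in particular surjective.

\begin{prop}\label{prop:lower}
Let $L_n$ be the infimum of the numbers $L$ such that every ovaloid of $\R^{n+1}$ with $\Ric\geq n-1$ is the image of $\Sd^n$ under an $L$-Lipschitz map. Then $L_n>1$ for all $n\geq3$, and $\liminf_{n\to\infty}L_n\geq\sqrt2$.
\end{prop}

For the second assertion we use thin tubes.

\begin{lem}\label{lem:tube}
Let $\Omega\subset\R^k$ be bounded, open and convex. Let $w:\Omega\to(0,1]$ be smooth and Lipschitz, tend to $0$ at $\partial\Omega$, and satisfy $D^2w\leq-wI$. Let $m\geq3$. For small $\eps>0$,
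\[
M_\eps=\big\{(x,z)\in\Omega\times\R^{m+1}:\ (|z|^2+\eps^4)^{1/2}=\eps w(x)\big\}
\]
is an ovaloid with $\Ric\geq m-2$. As $\eps\to0$, the law of $x$ under its normalized volume converges to the probability measure proportional to $w^m\mathbf 1_\Omega\,dx$.
\end{lem}

\begin{proof}
Let $\psi=(|z|^2+\eps^4)^{1/2}$ and $G=\psi-\eps w$. For small $\eps$, the set $\{G\leq0\}$ is a convex body with boundary $M_\eps$, and $h$ is the restriction of $D^2G/|\nabla G|$ to the tangent space. On $M_\eps$ we have $\psi=\eps w\leq\eps$. For $z\neq0$, the matrix $D^2G$ has three blocks. It is at least $\psi$ on $\R^k$. It equals $\eps^4/\psi^3\geq\psi$ in the direction of $z$. It equals $1/\psi\geq\psi$ in the $m$ remaining directions, which are tangent to $M_\eps$. So all principal curvatures are at least $\psi/|\nabla G|$, and $m$ of them equal $1/(\psi|\nabla G|)$. It follows, also at $z=0$ by continuity, that
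\[
\Ric\geq\frac{m-1}{|\nabla G|^2}\geq\frac{m-1}{1+\eps^2\Lip(w)^2}.
\]
The density of $x$ is proportional to $(w^2-\eps^2)_+^{(m-1)/2}\big(w^2-\eps^2+\eps^2w^2|\nabla w|^2\big)_+^{1/2}$, which converges boundedly to $w^m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Among any $k\geq2$ points of $\Sd^n$, two are at distance at most $\arccos(-\frac1{k-1})$, as one sees by expanding the squared norm of their sum.

Let $n\geq3$. For $y=(x,z)\in\R^2\times\R^{n-1}$ and small $\eps>0$, set $\psi=(|z|^2+\eps^2)^{1/2}$, $G=\frac12|y|^2+\eps\psi$ and $M=\{2G=1-\eps^2\}$. On $M$ we have $\psi\leq1$ and
\[
|\nabla G|^2\leq|y|^2+2\eps\psi+\eps^2=1 .
\]
Moreover $D^2G\geq I$, and $D^2G$ equals $1+\eps/\psi$ on the tangent directions $(0,\zeta)$ with $\zeta\perp z$, which exist because $n\geq3$. Thus $\kappa_1\geq1$ and $\kappa_n\geq1+\eps$, so $\Ric\geq n-1+\eps$.

Take three equidistant points on the circle $\{z=0,\ |x|^2=1-3\eps^2\}\subset M$. The map $P(y)=(x,|z|+\eps)\in\R^3$ is $1$-Lipschitz, and $|P|^2\geq1-2\eps^2$ on $M$. The angles between the images of the three points are $2\pi/3-O(\eps^2)$. Hence their mutual distances in $M$ are at least $2\pi/3-O(\eps^2)$. Dilate $M$ by the factor $(1+\frac\eps{n-1})^{1/2}$. The result has $\Ric\geq n-1$, and for small $\eps$ it contains three points at mutual distances greater than $2\pi/3$. Considering preimages of these points gives $L_n>1$.

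For large $n$, apply Lemma \ref{lem:tube} with $k=\lfloor\sqrt n\rfloor$, $m=n-k$ and $w(x)=\cos|x|$ on the ball of radius $\pi/2$. The ovaloid $M_\eps$ contains the $k$ points $(\arccos(\eps)\,e_i,0)$, whose mutual distances are at least $\sqrt2\arccos\eps$. Rescaling and letting $\eps\to0$, we get
\[
L_n\geq\Big(\frac{m-2}{n-1}\Big)^{1/2}\frac{\sqrt2\,\pi/2}{\arccos(-\frac1{k-1})},
\]
and the right side tends to $\sqrt2$.
\end{proof}

\begin{rem}\label{rem:caf}
The same tubes show that Theorem \ref{thm:main} gives a $1$-Lipschitz transport map in the setting of Theorem \ref{thm:caf}. Fix $k$ and $V$. Let $w(x)=1-(V(\sqrt m\,x)-\min V)/m$, on the set where this is positive, so that $D^2w\leq-I\leq-wI$. If $\eps=\eps(m)$ is small enough, the law of $\sqrt m\,x$ on $M_\eps$ tends to $e^{-V}dx$ as $m\to\infty$.

After a dilation by a factor tending to $1$, Theorem \ref{thm:main} applies to $M_\eps$. It gives uniformly Lipschitz transport maps $T_m:\Sd^{k+m}\to M_\eps$ with $\int(\|DT_m\|-1)_+\,d\sigma\to0$. They commute with $O(m+1)$, so the $\R^k$-component of $T_m(x,z)$ has the form $S_m(\sqrt m\,x)/\sqrt m$. At corresponding points, $\|DS_m(y)\|\leq(1-|y|^2/m)^{-1/2}\|DT_m\|$. The density of $\sqrt m\,x$ under $\sigma$ converges locally uniformly to the Gaussian density. By tightness and the Arzel\`a--Ascoli theorem, a subsequence of $S_m$ converges locally uniformly to a map $S$ sending the Gaussian measure onto $e^{-V}dx$. The function $(\|\cdot\|-1)_+$ is convex, so weak lower semicontinuity gives $\|DS\|\leq1$ almost everywhere.
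\end{rem}

\section{Maps from the half-sphere}

We finally return to the source measure of \cite{BJ21,FFGZ24}. A \emph{convex cap} is a set $\Sigma_+=\Sigma\cap\{x_{n+1}\geq0\}$, where $\Sigma$ is an ovaloid with points on both sides of $\{x_{n+1}=0\}$, and the outer normal satisfies $\nu_{n+1}\geq0$ on $\Sigma_+$. The half-sphere is an example.

\begin{thm}\label{thm:half}
Let $n\geq2$ and let $\Sigma_+\subset\R^{n+1}$ be a convex cap on which $\Ric\geq n-1$. There is a bi-Lipschitz homeomorphism $T:\Sd^n_+\to\Sigma_+$ sending $\sigma_+$ onto the normalized volume of $\Sigma_+$, with $\Lip(T)\leq C$ for a universal constant $C$.
\end{thm}

\begin{proof}
Let $K$ be the body bounded by $\Sigma$ and $K'=K\cap\{x_{n+1}=0\}$. The Gauss map is open, so $\nu_{n+1}>0$ in the interior of the cap. Hence $\Sigma_+$ is the graph of a concave function on $K'$ vanishing at the boundary. Together with its mirror image, it bounds a strictly convex body $\hat K$.

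The Hessian of $x_{n+1}$ on $\Sigma$ is $-\nu_{n+1}h$. For small $\delta>0$, the set $\Sigma\cap\{x_{n+1}\geq\delta\}$ therefore has strictly convex boundary. Its shortest paths are geodesics of $\Sigma$, and Myers' argument bounds their length by $\pi$. So $\diam\hat K\leq2\pi$.

The support function $p$ of $\hat K$ is $C^1$ away from the origin. At each unit vector, its gradient equals that of the support function of $K$, of the mirror image of $K$, or (away from the poles) of $K'$. These three functions are smooth there, so $p\in C^{1,1}(\Sd^n)$. Let $\eta_j$ be a smooth approximate identity on $SO(n+1)$, invariant under conjugation by $O(n+1)$, and set
\[
p_j(z)=\frac1j+\int_{SO(n+1)}p(Uz)\,\eta_j(U)\,dU .
\]
These are the support functions of bodies converging to $\hat K$. Their boundaries $\hat\Sigma_j$ are ovaloids, symmetric about $\{x_{n+1}=0\}$, with radii of curvature bounded uniformly in $j$. So $\Lambda\leq\kappa_1^{-2}$ is uniformly bounded on $\hat\Sigma_j$. The convergence is smooth on compact subsets of the interiors of the two caps. These interiors carry all the area of $\partial\hat K$, and $|\hat\Sigma_j|\to|\partial\hat K|$. Hence $\limsup_j\|\Lambda\|_{L^n(\mu_j)}\leq2$, where $\mu_j$ is the normalized volume of $\hat\Sigma_j$.

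For large $j$, Theorem \ref{thm:integral} gives $C$-Lipschitz transport diffeomorphisms $T_j:\Sd^n\to\hat\Sigma_j$ that commute with the reflection. Their Jacobians are the constants $|\hat\Sigma_j|/|\Sd^n|$, which are bounded below, so the inverses are uniformly Lipschitz. Geodesic and Euclidean distances on $\hat\Sigma_j$ are uniformly comparable. A subsequence of $T_j$ thus converges uniformly to a bi-Lipschitz homeomorphism $T:\Sd^n\to\partial\hat K$. Since $\mu_j$ converges weakly to the normalized area of $\partial\hat K$, the map $T$ sends $\sigma$ onto this measure.

As $T$ commutes with the reflection, it maps the equator onto $\partial\Sigma_+$. After composing with the reflection if necessary, it maps $\Sd^n_+$ onto $\Sigma_+$. It multiplies lengths of curves by at most $C$, so its restriction to $\Sd^n_+$ is $C$-Lipschitz.
\end{proof}

This proof uses that the boundary of the cap lies in a hyperplane. A common extension of Theorem \ref{thm:half} and, up to a constant, of \cite[Theorem 1.4]{AHZ26} would be a positive answer to the following question, which we leave open.

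\begin{question}
Let $\Sigma\subset\R^{n+1}$ be an ovaloid, and let $D\subsetneq\Sigma$ be a compact connected domain with smooth convex boundary, on which $\Ric\geq n-1$. Is the normalized volume of $D$ the image of $\sigma_+$ under a homeomorphism with a universal Lipschitz bound?
\end{question}

\end{document}
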